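# On the constraint matrices for which big-M lifting gives the disjunction convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal D\subset\mathbb R^{d+n}$ be the convex hull of a disjunction of $n+1$ polytopes in $\mathbb R^d$, taken together with its $n$ binary variables. Full optimal big-M lifting is known to describe $\mathcal D$, whatever the right-hand sides, for $d\le 2$ and for hyper-rectangles. We determine all constraint matrices with this property, in every dimension. Their rows split into blocks of two explicit kinds, modeled on simplices and on polygons, and they can be recognized in polynomial time. The result also classifies the monotypic and the strongly monotypic polytopes, introduced by McMullen, Schneider and Shephard in 1974. When lifting fails, we show that $\lceil\log_2(n+1)\rceil$ rounds of MIR inequalities give $\mathcal D$, and that generalized cross polytopes in $\mathbb R^3$ can require this many.

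## 1. Introduction

The cheapest natural way to model a union of polytopes is to give each of their inequalities its best big-M coefficients. Qu and Lee have investigated when this produces the convex hull $\mathcal D$. It does so for $d\le2$, for hyper-rectangles, and more generally for polytopes of a common shape [QL25]. For two generalized cross polytopes, it does so exactly when the ratios of their coefficients take at most two values [QL26a].

The first two of these results depend only on the constraint matrix. That is the kind of guarantee a modeler can use, because right-hand sides change with the instance and with bound tightening. We ask for *all* matrices that carry such a guarantee.

The answer is that the rows must split into blocks. In a *simplex block*, a positive combination of the rows is zero or is a row of another block. A *polygon block* consists of the edge normals of a polygon, at most two of which may be broken up into sums. The blocks must account for every linear dependence among the rows. In particular, if all variables have explicit lower and upper bounds, then the guarantee holds only for products of intervals and polygons.

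The matrices in question turn out to be those whose rows are the facet normals of a *monotypic* polytope [MSS74]. As far as we know, these polytopes had been listed only for $d\le3$ and in special classes, such as the centrally symmetric ones. Our theorem lists them for every $d$.

**Organization and Contributions.** In §2, we define the properties under study. In §3, we review earlier work. In §4, we prove the classification (Theorem 4). We also treat the variant in which only facet-describing inequalities are lifted (Theorem 13), and we give a recognition algorithm. In §5, we settle a question of [QL26a] about MIR inequalities. In §6, we indicate what remains open. Two short verifications are deferred to Appendices A and B.

**Standard terminology and notation.** For polytopes and fans, see [Zie95]. We write $\operatorname{pos}S$ for the set of nonnegative combinations of $S$. In a *positive* combination, every coefficient is strictly positive. A *plane* is a two-dimensional linear subspace, and $\|\cdot\|$ is the Euclidean norm.

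## 2. Definitions and an elementary result

We use the notation of [QL26a]. Let $N:=\{1,\dots,n\}$ and $N_0:=N\cup\{0\}$. For full-dimensional polytopes $\mathcal P_k\subset\mathbb R^d$, $k\in N_0$, let
$$\mathcal D:=\operatorname{conv}\bigcup_{k\in N_0}\mathcal P_k\times\{\mathbf e_k\},$$
where $\mathbf e_0:=0$. Put $z_0:=1-\sum_{k\in N}z_k$. The *non-vertical* inequalities are $z_k\ge0$, for $k\in N_0$. When they hold, the slice of $\mathcal D$ at $z$ is $\sum_{k\in N_0} z_k\mathcal P_k$.

With $h_k(a):=\max\{a^\top x:x\in\mathcal P_k\}$, the *full optimal big-M lifting* in direction $a$ is
$$a^\top x\le\sum_{k\in N_0}h_k(a)z_k. \tag{$L_a$}$$

A *normal set* is a finite set $A$ of nonzero vectors, with distinct directions, such that $\operatorname{pos}A$ is the whole space. We think of it as the set of rows of a constraint matrix. We rescale its elements freely, and we write $x\in A$ if a positive multiple of $x$ belongs to $A$.

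An *$A$-polytope* is a full-dimensional polytope of the form $\{x:a^\top x\le b_a,\ a\in A\}$. A *cell* of $A$ is a linearly independent set $\sigma\subset A$ with $A\cap\operatorname{pos}\sigma=\sigma$. Subsets of cells are cells.

**Definition 1.** A normal set $A$ is

- *liftable* if, for every $n\geq 1$ and all $A$-polytopes $\mathcal P_0,\dots,\mathcal P_n$, the inequalities $(L_a)$, $a\in A$, and the non-vertical inequalities describe $\mathcal D$;
- *strongly liftable* if this remains true using only those $a$ that are facet normals of some $\mathcal P_k$;
- *monotypic* if all polytopes whose set of facet normals is exactly $A$ have the same normal fan;
- *closed* if, for all $S,T\subset A$, the cone $\operatorname{pos}S\cap\operatorname{pos}T$ is generated by the elements of $A$ that it contains.

By Carathéodory's theorem, it suffices to check closedness for linearly independent $S$ and $T$. We mostly use the following consequence of closedness: if $\operatorname{pos}S\cap\operatorname{pos}T$ is a single ray, then that ray belongs to $A$.

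**Proposition 2.** (i) *A monotypic normal set is liftable.*

(ii) *If $A$ is not closed, then lifting fails to describe $\mathcal D$ for some pair of polytopes, each having exactly $A$ as its set of facet normals.*

*Proof.* Let $f$ be the support function of a nonempty compact convex set $K$. For $\varepsilon>0$, put
$$\mathcal P(f,\varepsilon):=\{x:a^\top x\le f(a)+\varepsilon\|a\|,\ a\in A\}.$$
If $y$ maximizes $a^\top y$ on $K$, then $y+\varepsilon a/\|a\|$ satisfies the inequality of $a$ as an equation and all others strictly. So every one of these inequalities describes a facet.

(i) Given $c\in\mathbb R^d$, write $c=\sum_a\lambda_aa$, with $\lambda\ge0$ supported on the rays of one cone of the common fan. The maximum of $c^\top x$ on $\mathcal P(h_k,\varepsilon)$ is $\sum_a\lambda_a(h_k(a)+\varepsilon\|a\|)$. Letting $\varepsilon\downarrow0$ gives $h_k(c)=\sum_a\lambda_ah_k(a)$ for every $k$. Hence $(L_c)$ is a nonnegative combination of the $(L_a)$. As $c$ varies, the inequalities $(L_c)$ describe every slice of $\mathcal D$.

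(ii) Take $c\in\operatorname{pos}S\cap\operatorname{pos}T$ that is not generated by the elements of $A$ in this cone. The distances $f_S$ and $f_T$ to $\operatorname{pos}S$ and $\operatorname{pos}T$ are sublinear, so they are support functions. Let $\mathcal P_0:=\mathcal P(f_S,\varepsilon)$ and $\mathcal P_1:=\mathcal P(f_T,\varepsilon)$.

Because $f_S$ vanishes on $S$ and $f_T$ vanishes on $T$, we have $c^\top x\le O(\varepsilon)$ on $\mathcal D$. By linear-programming duality, the maximum of $c^\top x$ subject to the $(L_a)$ and $z_1=\frac12$ is at least
$$\min\Big\{\tfrac12\sum_a\lambda_a\big(f_S(a)+f_T(a)\big):\ \sum_a\lambda_aa=c,\ \lambda\ge0\Big\}.$$
This number does not depend on $\varepsilon$, and it is positive by the choice of $c$. Now take $\varepsilon$ small. ∎

## 3. Prior results

### 3.1 Disjunctions

Unions of polyhedra with a common matrix were studied by Jeroslow [Jer88], Balas [Bal88] and Blair [Bla90]; see also Vielma [Vie19]. These authors give conditions for exactness in terms of the matrix together with the right-hand sides. The same is true of the common-shape condition of [QL25, Theorem 15].

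In our language, Theorem 6 and Corollary 18 of [QL25] say that normal sets with $d\le2$, and the set $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, are strongly liftable. For generalized cross polytopes, $\mathcal D$ is described in [QL26a] for $n=1$ and in [QL26b] for all $n$.

### 3.2 Monotypic polytopes

McMullen, Schneider and Shephard [MSS74] introduced monotypic polytopes and gave several equivalent conditions. One of them is stated through cells (their "primitive" sets) and is essentially closedness. They also introduced *strongly monotypic* polytopes, for which every normal set contained in $A$ is monotypic, and they determined the three-dimensional and the centrally symmetric cases.

Bui gave criteria in terms of $(d+1)$-element subsets of $A$ [Bui21], and proved that the strongly monotypic polytopes are the polytopes with the generating property [Bui22]. Monotypy also appears in recent work on Minkowski sums [HMV26]. So what is new in Theorem 4 is the explicit structure (d); the equivalence of the other conditions is close to known criteria.

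Some of our tools have relatives elsewhere. Finite planar point sets that contain all crossing points of their segments were determined by Eppstein (see [DESW07]), and Lemmas 9 and 10 are in that spirit. Describing a fan by its minimal non-faces and their relations follows Batyrev [Bat91]. Proposition 11 parallels the fact that a simple polytope with only triangular and quadrilateral 2-faces is combinatorially a product of simplices [Wie15]. The proofs in §4 do not rely on any of these results.

## 4. Liftable normal sets

### 4.1 Blocks

Let $u_1,\dots,u_m$ be a normal set in a plane, listed in cyclic order, with indices modulo $m$. Call $j$ *inner* if the two angles adjacent to $u_j$ sum to less than $\pi$. Equivalently, $u_j$ is a positive combination of $u_{j-1}$ and $u_{j+1}$. Otherwise, call $j$ *outer*.

If $m\ge5$, then any two outer indices are consecutive, since otherwise four of the $m$ angles would already sum to at least $2\pi$. In that case we always choose the labels so that $2,\dots,m-1$ are inner.

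**Definition 3.** Let $A$ be a normal set in $\mathbb R^d$.

- A *simplex block* is a set $B\subset A$, with $|B|\ge2$, having a positive combination equal to some $t\in(A\setminus B)\cup\{0\}$. We call $t$ its *target*. Its *rank* is $|B|-1$.
- A *polygon block* is a set $B\subset A$ partitioned into $m\ge5$ nonempty *classes* $C_1,\dots,C_m$, with a positive combination $u_j$ of each $C_j$. We require that $u_1,\dots,u_m$ be a normal set in a plane, in cyclic order, and that $|C_j|=1$ for every inner $j$. Its *rank* is $|B|-m+2$.

A *block decomposition* is a partition of $A$ into blocks whose ranks sum to $d$.

**Theorem 4.** *For a normal set $A$ in $\mathbb R^d$, the following are equivalent.*

(a) *$A$ is liftable.*

(b) *Lifting describes $\mathcal D$ whenever $n=1$ and both polytopes have exactly $A$ as their set of facet normals.*

(c) *$A$ is closed.*

(d) *$A$ has a block decomposition.*

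(e) *$A$ is monotypic.*

Proposition 2 gives (e)⇒(a) and (b)⇒(c), and (a)⇒(b) is trivial. We prove (d)⇒(e) in §4.2 and (c)⇒(d) in §§4.3–4.4.

**Example 5.** In the plane, three normals form one simplex block, four normals form two (the non-consecutive pairs), and five or more form a polygon block. The normals of a hyper-rectangle form $d$ simplex blocks with target $0$.

Next, take any map $p:\{1,\dots,d\}\to\{1,\dots,d\}$ without fixed points, and numbers $\gamma_j\ge0$ whose product around each cycle of $p$ is less than 1. Consider
$$l_j\le x_j\le b_j+\gamma_jx_{p(j)},\qquad j=1,\dots,d.$$
The two rows for $j$ sum to $\gamma_j(-\mathbf e_{p(j)})$, so they form a simplex block of rank 1.

Finally, take $q\ge4$ distinct slopes $\alpha_j$, of both signs, and consider
$$\alpha_jx-(y_1+\dots+y_r)\le b_j\quad(j=1,\dots,q),\qquad y_i\le b_i'\quad(i=1,\dots,r).$$
This is a single polygon block of rank $r+1$, in which the last $r$ rows make up one class.

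In all of these cases, lifting the rows describes $\mathcal D$ for any number of polytopes and any right-hand sides. ♣

The next statement makes the list in Theorem 4 fully explicit. Partition an abstract finite set $E$ into blocks, and impose the following relations.

- For a simplex block $B$, with $|B|\geq 2$, impose $\sum_{a\in B}a=0$, or choose $t_B\in E\setminus B$ and $\gamma_B>0$ and impose $\sum_{a\in B}a=\gamma_Bt_B$. In the latter case, draw an arc from $B$ to the block containing $t_B$.
- For a polygon block, choose a planar normal set $w_1,\dots,w_m$, with $m\ge5$, and classes $C_j$ that are singletons for inner $j$. Impose $\sum_j\mu_j\sum_{a\in C_j}a=0$ whenever $\sum_j\mu_jw_j=0$.

**Proposition 6** (proof in Appendix A). *The image of $E$ in the quotient of $\mathbb R^E$ by these relations is a normal set, with the given block decomposition, if and only if $\prod\gamma_B<1$ around every directed cycle. Up to rescaling and linear isomorphism, every normal set with a block decomposition arises in this way.*

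### 4.2 From blocks to a common fan

Fix a block decomposition. A *gap* is either a simplex block or the union of two distinct non-consecutive classes of a polygon block.

Every gap $G$ has a positive combination in $(A\setminus G)\cup\{0\}$. For $G=C_i\cup C_k$, this is because either $u_i$ and $u_k$ are opposite, or some $u_j$ lies strictly between them. In the latter case $j$ is inner, so $u_j\in A$.

A *source* of $t\in A$ is a simplex block with target $t$, or the set $C_{j-1}\cup C_{j+1}$ when $\{t\}=C_j$ and $j$ is inner. Let $\mathcal K$ be the family of subsets of $A$ that contain no gap.

**Lemma 7.** (i) *Every polytope whose set of facet normals is exactly $A$ is simple, with normal fan $\{\operatorname{pos}\sigma:\sigma\in\mathcal K\}$. In particular, $A$ is monotypic.*

(ii) *$\mathcal K$ is the family of cells.*

(iii) *Every source $S$ of $t$ is linearly independent, and $A\cap\operatorname{pos}S=S\cup\{t\}$.*

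*Proof.* (i) A maximal member of $\mathcal K$ omits one element of each simplex block. In each polygon block, it contains two consecutive classes and omits one element of every other class. So it has $d$ elements.

After deleting one of its elements, there are exactly two ways to complete it again. If the element came from a simplex block or an incomplete class, we can add either of the two elements now missing there. If it came from a complete class, we can complete either neighbor of the remaining complete class. These exchanges connect all maximal members of $\mathcal K$.

Let $\mathcal P=\{x:a^\top x\le b_a,\ a\in A\}$ be as in the statement. Suppose that all inequalities of a gap $G$ are tight at some $x\in\mathcal P$, and let $\sum_{a\in G}\lambda_aa=t$ be a positive combination as above.

- If $t=0$, these inequalities are tight on all of $\mathcal P$, contrary to full dimension.
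- If $t\in A\setminus G$, then $\sum_{a\in G}\lambda_ab_a=t^\top x\le b_t$. So the inequality of $t$ is redundant, and it cannot describe a facet.

Thus the tight set at each vertex lies in $\mathcal K$. It has at least $d$ elements, so it is maximal and $\mathcal P$ is simple. Moving along an edge of $\mathcal P$ performs one of the exchanges above, and every exchange at a vertex arises in this way. By connectedness, every maximal member of $\mathcal K$ occurs.

(ii) A polytope as in (i) exists, for example $\mathcal P(0,1)$. A cone of a simplicial fan contains no rays of the fan other than its own, so members of $\mathcal K$ are cells. No gap is a cell, which gives the converse.

(iii) For each $s\in S$, the set $(S\setminus\{s\})\cup\{t\}$ contains no gap, so it is a cell. These cells span the same space as $S$, and their cones cover $\operatorname{pos}S$. ∎

### 4.3 Closed normal sets

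In §§4.3–4.4, $A$ is a closed normal set in a $d$-dimensional space $V$. For $R\subset A$, let $A/R$ be the normal set formed by the directions of the nonzero images of $A$ in $V/\operatorname{span}R$. We mark images by bars when the distinction matters.

**Lemma 8.** (i) *$A/R$ is closed.*

(ii) *The cones of the cells form a complete simplicial fan. Call the cell whose cone contains $x$ in its relative interior the carrier of $x$. If $S\subset A$ and $x\in\operatorname{pos}S$, then the carrier of $x$ lies in $\operatorname{pos}S$.*

(iii) *For a cell $\rho$, the map $\sigma\mapsto\overline{\sigma\setminus\rho}$ is an inclusion-preserving bijection from the cells containing $\rho$ onto the cells of $A/\rho$, and so is its inverse.*

(iv) *Let $\rho\cup\{v\}$ be a cell, with $v\notin\rho$, and let $S\subset A$. If $\bar v\in\operatorname{pos}\bar S$ modulo $\operatorname{span}\rho$, then $v\in\operatorname{pos}(\rho\cup S)$.*

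*Proof.* (i) Suppose that $x\in\operatorname{pos}S$ and $y\in\operatorname{pos}T$ have the same image. Then $x+r=y+r'$ for some $r,r'\in\operatorname{pos}R$. Apply closedness to $S\cup R$ and $T\cup R$, and project.

(ii) Choose an independent $\sigma\subset A\cap\operatorname{pos}S$ with $x\in\operatorname{pos}\sigma$, minimizing $|A\cap\operatorname{pos}\sigma|$. If $\operatorname{pos}\sigma$ contained some $t\in A\setminus\sigma$, then its stellar subdivision at $t$ would provide a better choice. So $\sigma$ is a cell. For cells $\sigma$ and $\tau$, closedness gives $\operatorname{pos}\sigma\cap\operatorname{pos}\tau=\operatorname{pos}(\sigma\cap\tau)$. Both assertions follow.

(iii) The cones containing $\rho$ project to a complete simplicial fan. Let $a\in A$ with $\bar a\ne0$, and let $\sigma\supset\rho$ be the cell whose projected cone contains $\bar a$ in its relative interior. For large $M$, the carrier of $a+M\sum_{s\in\rho}s$ is $\sigma$. By (ii), $\sigma\subset\operatorname{pos}(\rho\cup\{a\})$, so $|\sigma\setminus\rho|=1$.

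Hence the rays of the projected fan are exactly the elements of $A/\rho$, and its cones come from cells of $A/\rho$. Being complete, it is the whole fan of $A/\rho$.

(iv) Take $x\in\operatorname{pos}S$ with $\bar x=\bar v$. For large $M$, the carrier of $x+M\sum_{s\in\rho}s$ is $\rho\cup\{v\}$. Apply (ii). ∎

Call a linearly independent pair $\{a,b\}\subset A$ *divided* if some positive combination of $a$ and $b$ belongs to $A$. The next lemma is where the finiteness of $A$ forces structure.

**Lemma 9.** *If $\{a,b\}$ and $\{a,c\}$ are divided, then $a,b,c$ lie in a plane.*

*Proof.* Take a counterexample minimizing $|A\cap\operatorname{pos}\{a,b,c\}|$. Scale $b$ and $c$ so that $p:=a+b$ and $q:=a+c$ belong to $A$.

The cones $\operatorname{pos}\{p,c\}$ and $\operatorname{pos}\{q,b\}$ meet in the ray of $w:=a+b+c$, so $w\in A$. The cones $\operatorname{pos}\{p,q\}$ and $\operatorname{pos}\{a,w\}$ meet in the ray of $p+q$, so $p+q\in A$.

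Now $\{p,q\}$ and $\{p,c\}$ are divided, and $p,q,c$ are independent. Their cone lies in $\operatorname{pos}\{a,b,c\}$ and misses $a$, contradicting minimality. ∎

**Lemma 10.** *Let $\Pi$ be a plane, and suppose that $a,a'\in A\setminus\Pi$ can be scaled so that $\ell:=a'-a$ is a nonzero vector of $\Pi$.*

(i) *Each open side of the line $\mathbb R\ell$ in $\Pi$ contains at most two elements of $A$.*

(ii) *If $|A\cap\Pi|\ge4$, then $|A\cap\Pi|=4$ and $\operatorname{pos}(A\cap\Pi)=\Pi$.*

*Proof.* Let $\theta(p)\in[0,\pi]$ be the angle between $p\in\Pi$ and $\ell$. Suppose that $p,q\in A$ lie on the same open side, with $\theta(p)<\theta(q)$. Then $\ell=\alpha p-\beta q$ with $\alpha,\beta>0$, that is,
$$a+\alpha p=a'+\beta q.$$
The cones $\operatorname{pos}\{a,p\}$ and $\operatorname{pos}\{a',q\}$ lie in different planes, so they meet only in the ray of this vector. Hence $\{a,p\}$ and $\{a',q\}$ are divided. Also, $\{a,\ell\}$ is divided if $\ell\in A$, and $\{a',-\ell\}$ is divided if $-\ell\in A$.

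By Lemma 9, two elements of $A\cap\Pi$ that form divided pairs with $a$ must be opposite, and likewise for $a'$. This proves (i).

For (ii), suppose that one side contains $p_1$ and $p_2$, in increasing order of $\theta$. Then neither $\ell$ nor $-\ell$ is in $A$. So the other side also contains two elements $q_1$ and $q_2$, which we order in the same way. Now $p_1$ is opposite to $q_1$, and $p_2$ is opposite to $q_2$. This gives the contradiction
$$\pi=\theta(p_1)+\theta(q_1)<\theta(p_2)+\theta(q_2)=\pi.$$
Therefore $A\cap\Pi$ consists of $\pm\ell$ and one element on each side. ∎

### 4.4 From closedness to blocks

We distinguish two cases, according to whether some two-dimensional quotient has at least five directions.

**Proposition 11.** *If $|A/\rho|\le4$ for every cell $\rho$ of size $d-2$, then $A$ has a decomposition into simplex blocks.*

*Proof.* We first prove the following, for distinct $a,b,c\notin\tau$:

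$(*)$ If $\tau\cup\{a\}$ and $\tau\cup\{b,c\}$ are cells, then so is $\tau\cup\{a,b\}$ or $\tau\cup\{a,c\}$.

Suppose not. By Lemma 8(iii), in $A/\tau$ each of the pairs $\{a,b\}$ and $\{a,c\}$ is opposite or divided. Using Lemma 9, we see that $a$ lies in the plane of $b$ and $c$ there.

Extend $\tau\cup\{b,c\}$ to a maximal cell $\rho\cup\{b,c\}$, with $|\rho|=d-2$. That plane maps isomorphically onto $V/\operatorname{span}\rho$, so both pairs remain opposite or divided in $A/\rho$. In the cyclic order of $A/\rho$, the elements $b$ and $c$ are consecutive, while $a$ is next to neither. Hence $|A/\rho|\ge5$, a contradiction.

Now fix a maximal cell $\sigma$. For $a\in A\setminus\sigma$, put
$$B_a:=\{a\}\cup\{s\in\sigma:(\sigma\setminus\{s\})\cup\{a\}\text{ is a cell}\}.$$
Each $\sigma\setminus\{s\}$ lies in exactly one other maximal cell. So the $B_a$ partition $A$, and $\sum_a(|B_a|-1)=d$.

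By $(*)$, every $\tau\subset\sigma$ for which $\tau\cup\{a\}$ is a cell extends to such a set of size $d-1$. That set has the form $\sigma\setminus\{s\}$ with $s\in B_a$. It follows that $|B_a|\ge2$ and that $B_a$ is not a cell. All proper subsets of $B_a$ are cells, by its definition.

If $B_a$ is independent, then its cone contains a further element of $A$, necessarily in the relative interior. If $B_a$ is dependent, then its linear relation involves every element. All coefficients have the same sign, because the cones of disjoint cells meet only in $0$. In either case, $B_a$ is a simplex block. ∎

**Proposition 12.** *Suppose that $m:=|A/\rho|\ge5$ for some cell $\rho$ of size $d-2$. Then there is a polygon block $B$ such that:*

- *$L:=\operatorname{pos}B$ is a subspace whose dimension is the rank of $B$;*
- *$A\cap L=B$;*
- *the elements of $A\setminus B$ have distinct directions modulo $L$.*

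*Proof.* By Lemma 8(iii), exactly $m$ elements $v_1,\dots,v_m$ extend $\rho$ to a larger cell, and their images form $A/\rho$. List them in cyclic order, with $2,\dots,m-1$ inner. For each inner $j$, Lemma 8(iv) gives
$$v_j=\alpha_jv_{j-1}+\beta_jv_{j+1}+\sum_{s\in\rho}\gamma_{j,s}\,s,\qquad\alpha_j,\beta_j>0,\quad\gamma_{j,s}\ge0. \tag{1}$$
To study one $s\in\rho$ at a time, we use the three-dimensional closed normal set $A_s:=A/(\rho\setminus\{s\})$, keeping the same letters for images.

*Step 1: If $j$ and $j+1$ are inner, then $\gamma_{j,s}\gamma_{j+1,s}=0$.*

Suppose that $\gamma:=\gamma_{j,s}$ and $\gamma':=\gamma_{j+1,s}$ are both positive. In $A_s$, we have
$$v_j-\gamma s\in\operatorname{pos}\{v_{j-1},v_{j+1}\},\qquad v_{j+1}-\gamma's\in\operatorname{pos}\{v_j,v_{j+2}\}.$$
Both cones therefore contain $x:=\gamma'v_j+\gamma v_{j+1}-\gamma\gamma's$. Their planes differ, because the first does not contain $v_j$. Hence $x\in A_s$. But modulo $s$, the vector $x$ lies strictly between two consecutive elements of $A/\rho$, which is impossible.

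*Step 2: If $j-1$, $j$ and $j+1$ are inner, then $\gamma_{j,s}=0$.*

Otherwise, Step 1 gives $\gamma_{j-1,s}=\gamma_{j+1,s}=0$. So in $A_s$, the pair $\{v_j,v_{j-2}\}$ is divided by $v_{j-1}$, and $\{v_j,v_{j+2}\}$ is divided by $v_{j+1}$. By Lemma 9, these five vectors lie in one plane, and by (1), this plane contains $s$. This contradicts the independence of $v_{j-1}$ and $v_{j+1}$ modulo $s$.

*Step 3: Construction of $B$.*

The inner indices are cyclically contiguous. By Step 2, the $v_j$ with $j$ inner therefore span a plane $\Pi$, and $V=\Pi\oplus\operatorname{span}\rho$. Let $u_j$ be the $\Pi$-component of $v_j$. Then $u_j=v_j$ for inner $j$, and (1) for $j=2$ and $j=m-1$ gives
$$u_1=v_1+\sum_{s\in\rho}\frac{\gamma_{2,s}}{\alpha_2}\,s,\qquad u_m=v_m+\sum_{s\in\rho}\frac{\gamma_{m-1,s}}{\beta_{m-1}}\,s.$$
Let $C_1$ and $C_m$ consist of the elements having positive coefficients in these two expressions. Let $C_j:=\{v_j\}$ for all other $j$. The class of every inner index is then a singleton.

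We claim that $C_1\cap C_m=\varnothing$. If $s$ belongs to both, then $1$ and $m$ are both outer, which forces
$$u_2,\dots,u_{m-1}\in\operatorname{pos}\{-u_1,-u_m\}.$$
In $A_s$, we have $v_1=u_1-\gamma s$ and $v_m=u_m-\gamma's$, with $\gamma,\gamma'>0$. So
$$\ell:=v_1/\gamma-v_m/\gamma'=u_1/\gamma-u_m/\gamma'\in\Pi.$$
The linear function on $\Pi$ with values $\gamma$ at $u_1$ and $\gamma'$ at $u_m$ vanishes at $\ell$. It is negative at the $m-2\ge3$ elements $u_2,\dots,u_{m-1}$ of $A_s$. This contradicts Lemma 10(i).

Thus $B:=\bigcup_jC_j$ is a polygon block. Its span is $L:=\Pi\oplus\operatorname{span}(\rho\cap B)$, of dimension $|B|-m+2$. A positive relation among the $u_j$ is a positive relation among the elements of $B$, so $\operatorname{pos}B=L$.

*Step 4: $A\cap L=B$.*

Suppose that $a\in(A\cap L)\setminus B$. After scaling,
$$a=y-\sum_{s\in\rho\cap B}\mu_ss,\qquad y\in\{0,v_1,\dots,v_m\}.$$
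Some $\mu_s$ is positive. For $y=0$, this holds because $\rho$ is a cell. For $y=v_j$, Lemma 8(iv) with $S=\{a\}$ gives $\mu\ge0$, and $\mu\neq 0$ because $a\ne v_j$.

By symmetry, assume that this $s$ lies in $C_1$. Then $1$ is outer. In $A_s\subset\Pi\oplus\mathbb Rs$, the elements $a$ and $v_1$ have different directions and negative $s$-coordinates, so Lemma 10 applies to them.

Because $s\notin C_m$, all of $u_2,\dots,u_m$ belong to $A_s\cap\Pi$, and there are at least four of them. By Lemma 10(ii), they make up $A_s\cap\Pi$ and positively span $\Pi$. But they lie in a closed half-plane, since $1$ is outer.

*Step 5: Distinct directions modulo $L$.*

Suppose that $a,a'\in A\setminus B$ can be scaled so that $\ell:=a'-a\in L\setminus\{0\}$. The set $C_1\cup C_m$ is a basis of $L$. So we can choose $p\in C_1$ and $q\in C_m$ such that $\ell\notin\operatorname{span}R$, where $R:=(C_1\cup C_m)\setminus\{p,q\}$.

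Modulo $\operatorname{span}R$, the vectors $u_1$ and $u_m$ become positive multiples of $p$ and $q$. Thus $L$ becomes a plane containing $m\ge5$ elements of $A/R$. The images of $a$ and $a'$ lie outside this plane and differ by a nonzero vector in it. This contradicts Lemma 10(ii). ∎

*Proof of Theorem 4.* Only (c)⇒(d) remains. We use induction on $d$, the case $d=0$ being empty. If Proposition 11 applies, we are done. Otherwise, take $B$ and $L$ from Proposition 12.

The normal set $A/B$ is closed and is in bijection with $A\setminus B$. By induction, it has a block decomposition whose ranks sum to $d-\dim L$. It suffices to show that each of its blocks lifts to a block of $A$ of the same rank.

Let $x$ be a positive combination of a set $S\subset A\setminus B$. We make two observations.

1. Suppose that $\bar S$ is independent and $\bar x=\bar t$, with $t\in A\setminus B$. Then $\operatorname{pos}S$ meets $\operatorname{pos}(B\cup\{t\})=L+\mathbb R_+t$ exactly in $\mathbb R_+x$. So $x\in A$. Since directions modulo $L$ are distinct, $x=t$.
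2. Suppose that $\bar x=0$ and all proper subsets of $\bar S$ are independent. Then $\operatorname{pos}S\cap\operatorname{pos}B=\mathbb R_+x$. So $x\in B\cup\{0\}$.

By Lemma 7, one of these observations applies to each simplex block of $A/B$. Hence it lifts to a simplex block.

For a polygon block of $A/B$, define $u_1,\dots,u_m\in V$ by the same positive combinations as in the quotient. By Lemma 7(iii) and the first observation, each relation $\bar u_j=\alpha_j\bar u_{j-1}+\beta_j\bar u_{j+1}$, for $2\le j\le m-1$, also holds without bars. So all $u_j$ lie in $\operatorname{span}\{u_1,u_2\}$, which maps isomorphically onto the plane of the $\bar u_j$. Hence this block lifts to a polygon block. ∎

By Lemma 7(i), every monotypic polytope is therefore combinatorially a product of simplices, polygons, and iterated wedges of polygons over one edge or two adjacent edges.

### 4.5 Consequences

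In [QL25, QL26a], only facet-describing inequalities are lifted. That version of the question also has a complete answer, and condition (b) below shows that it classifies the strongly monotypic polytopes.

**Theorem 13.** *For a normal set $A$, the following are equivalent.*

(a) *$A$ is strongly liftable.*

(b) *Every normal set $A'\subset A$ in $\mathbb R^d$ is monotypic.*

(c) *$A$ has a block decomposition in which the nonzero targets are distinct, and no target is the element of an inner class of a polygon block.*

*Proof.* If (a) holds, then every such $A'$ satisfies Theorem 4(b), so (b) holds. Conversely, assuming (b), we get (a) by applying Theorem 4 to the set $A'$ of all facet normals of the $\mathcal P_k$.

Condition (c) says that every element has at most one source. Assume (b), take any block decomposition, and suppose that $t$ has two sources $S$ and $T$. They lie in different blocks, so they are disjoint. By Lemma 7(iii), $t$ is the only element of $A$ in $\operatorname{pos}S\cap\operatorname{pos}T$. Then $A\setminus\{t\}$ is a normal set that is not closed, contradicting (b).

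Now assume (c). We claim that if $S\subset A$ and $t\in(A\cap\operatorname{pos}S)\setminus S$, then $\operatorname{pos}S$ contains a source of $t$.

Write $t=\sum_a\lambda_aa$, with $\lambda\ge0$ supported on $(A\cap\operatorname{pos}S)\setminus\{t\}$ and with $\sum_a\lambda_a\|a\|$ minimum. The support is not a cell, so it contains a gap $G$. If $G$ had a positive combination in $(A\setminus\{t\})\cup\{0\}$, then substituting a small multiple of it would lower the objective, by the strict triangle inequality. So $G$ is either a simplex block with target $t$, or two classes with only $t$ between them. This proves the claim.

Let $S,T\subset A'$ be independent sets. The cone $\operatorname{pos}S\cap\operatorname{pos}T$ is pointed, and its extreme rays belong to $A$. If one of them, $t$, were not in $A'$, then both $\operatorname{pos}S$ and $\operatorname{pos}T$ would contain the unique source of $t$. Then $t$ would not be extreme. So $A'$ is closed, and hence monotypic. ∎

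**Corollary 14.** *Suppose that $A$ contains $\pm\mathbf e_1,\dots,\pm\mathbf e_d$. Then $A$ is liftable if and only if the variables can be partitioned into groups of size at most two, with each row involving only one group.*

*Proof.* Sufficiency follows by decomposing the rows of each group as in Example 5.

For necessity, take a block decomposition. Each pair $\{\pm\mathbf e_i\}$ is a minimal non-cell, hence a gap. So it is a simplex block, or it lies in the plane of a polygon block. A block of rank $r$ therefore contains at most $\min\{r,2\}$ of these pairs. There are $d$ pairs, and the ranks sum to $d$. So every block has rank at most two and lies in the span of its own pairs. ∎

After a change of basis, Corollary 14 applies whenever $A=-A$, and it recovers the centrally symmetric case of [MSS74].

**Corollary 15** (proof in Appendix B). *For a rational normal set, liftability and strong liftability can be decided in polynomial time, with $d$ part of the input.*

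## 5. MIR inequalities when lifting fails

Qu and Lee ask whether the non-lifting facets for generalized cross polytopes are MIR inequalities [QL26a, §6]. For rational data, MIR inequalities and split cuts give the same closure [NW90], so we work with splits.

Let $\mathcal R^0$ be defined by the non-vertical inequalities and the liftings of all facet-describing inequalities of the $\mathcal P_k$. For $r\geq 0$, let
$$\mathcal R^{r+1}:=\bigcap_{(\pi,\pi_0)\in\mathbb Z^{n+1}}\operatorname{conv}\{(x,z)\in\mathcal R^r:\ \pi^\top z\le\pi_0\ \text{ or }\ \pi^\top z\ge\pi_0+1\}.$$
The argument below follows the pattern of the split-rank bounds in [CKS90, Dey11].

**Theorem 16.** (i) *For any polytopes, $\mathcal R^r=\mathcal D$ as soon as $2^r\ge n+1$.*

(ii) *Consider the generalized cross polytopes*
$$\mathcal P_k:=\{x\in\mathbb R^3:|x_1|+(k+1)|x_2|+(n+1-k)|x_3|\le1\},\qquad k\in N_0.$$
*The inequality $x_1+x_2+x_3\le1$ describes a facet of $\mathcal D$, and it is not valid for $\mathcal R^r$ when $2^r<n+1$.*

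*Proof.* Let $\operatorname{supp}z:=\{k\in N_0:z_k>0\}$.

(i) We show by induction that every $(x,z)\in\mathcal R^r$ with $|\operatorname{supp}z|\le2^r$ lies in $\mathcal D$. For $r=0$, the lifted inequalities at $z=\mathbf e_k$ imply $x\in\mathcal P_k$.

For the step from $r$ to $r+1$, partition the support into two sets $S$ and $S'$ of size at most $2^r$. Use the split $\sum_{k\in S}z_k\le0$ or $\sum_{k\in S}z_k\ge1$. It expresses $(x,z)$ as a convex combination of points of $\mathcal R^r$ supported in $S'$ or in $S$. These points lie in $\mathcal D$.

(ii) The inequality is $F(0,n,1,(1,1,1))$ of [QL26a, §4.2], where every inequality $F(k_1,k_2,j,s)$ is proved to describe a facet.

Put $p:=(1,0,0)^\top$, which lies in every $\mathcal P_k$. We show that for each $z$ satisfying the non-vertical inequalities, with $|\operatorname{supp}z|>2^r$, there is an $\varepsilon>0$ such that $((1+\varepsilon)p,z)\in\mathcal R^r$. Such a point violates the inequality.

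For a facet normal $a=(\pm1,\pm(l+1),\pm(n+1-l))^\top$ of $\mathcal P_l$, we have
$$h_k(a)=\max\Big\{1,\ \frac{l+1}{k+1},\ \frac{n+1-l}{n+1-k}\Big\}.$$
This exceeds 1 unless $k=l$. So the right-hand side of $(L_a)$ exceeds 1 whenever $|\operatorname{supp}z|\ge2$, while $a^\top p\le1$. This settles $r=0$.

Now let $|\operatorname{supp}z|>2^{r+1}$. A split partitions $N_0$ according to the side on which $\mathbf e_k$ lies. Accordingly, write $z=\theta z'+(1-\theta)z''$, where each of $z'$ and $z''$ is supported on one part, $\theta>0$, and $|\operatorname{supp}z'|>2^r$.

By induction, $((1+\varepsilon')p,z')\in\mathcal R^r$ for some $\varepsilon'>0$, and $(p,z'')\in\mathcal D$. So $((1+\theta\varepsilon')p,z)$ survives this split. The number $\theta\varepsilon'$ depends only on the partition, and there are finitely many partitions. Since $(p,z)\in\mathcal D$, convexity shows that the least of these numbers works for all splits. ∎

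So the answer to the question is yes for $n=1$, and no in general for every $n\ge2$, already for the inequalities introduced in [QL26a].

## 6. Outlook

Two questions remain.

(i) Our proof uses $\operatorname{pos}A=\mathbb R^d$. Closedness makes sense without this assumption, where it concerns unbounded polyhedra with a common recession cone. We have not classified that case.

(ii) The matrix in Theorem 16(ii) grows with $n$. For a fixed matrix that is not liftable, it would be useful to read off from its rows the worst-case number of MIR rounds.

## Appendix A. Proof of Proposition 6

Let $r_B\in\mathbb R^E$ be the relation of the simplex block $B$, with coefficient 1 on $B$. Consider a relation $r=\sum_B\mu_Br_B+r'$, where $r'$ is a sum of polygon relations, and let $J:=\{B:\mu_B\ne0\}$.

The blocks in $J$ have at least $2|J|$ elements and at most $|J|$ targets. So at least $|J|$ of their elements are not targets of blocks in $J$. Call these elements *free*. A free element of $B$ has coefficient $\mu_B$ in $r$.

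In particular, a relation supported on polygon blocks has $J=\varnothing$. So the relations of different blocks are independent, the dimension of the quotient is the sum of the ranks, and each planar configuration embeds in the quotient.

Next, every nonzero $r$ has two coefficients of the same strict sign.

- If $J=\varnothing$, this holds because the $w_j$ are nonzero and have distinct directions.
- If $|J|=1$, or if there are at least three free elements, it is clear.
- Otherwise, $J$ consists of two blocks of size two, each containing the target of the other. If their multipliers have the same sign, use the two free elements. If not, use the two elements of either block.

Hence the images of the elements of $E$ are nonzero and have distinct directions. They form a normal set exactly when some relation $r$ is strictly positive.

Suppose that $r>0$. If some simplex blocks had $\mu_B\le0$, the counting argument above would give an element of one of them that is not a target of any of them. Its coefficient would be nonpositive. So all $\mu_B$ are positive. Along each arc $B\to B'$ of a cycle we then have $\mu_{B'}>\gamma_B\mu_B$, and therefore $\prod\gamma_B<1$.

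Conversely, assume this condition. On each cycle, choose positive multipliers satisfying those strict inequalities. For any other simplex block $B$, put $\mu_B:=\varepsilon^q$, where $q$ counts the off-cycle simplex blocks on the directed walk starting at $B$. For small $\varepsilon$, all elements of simplex blocks get positive coefficients. Adding a large positive relation on each polygon block gives $r>0$.

Finally, given a normal set with a block decomposition, rescale its elements so that the positive combinations in Definition 3 are plain sums. The imposed relations then hold. They span a space of dimension $|A|-d$, so they generate all relations. ∎

## Appendix B. Proof of Corollary 15

Whether a set is a cell can be tested by Gaussian elimination. We describe a procedure that recovers a block decomposition if one exists, and we reject if any step fails.

Build a maximal cell $\sigma$ greedily. By Lemma 7, the minimal non-cells are the gaps, and for $a\notin\sigma$ the set $\sigma\cup\{a\}$ contains one or two of them. Find one by greedy deletion. To find the other, if it exists, repeat the search after removing each element of the first in turn.

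The gaps collected in this way include every simplex block. In a polygon block whose complete classes in $\sigma$ are $C_j$ and $C_{j+1}$, they are the gaps containing one of these two classes. Since $m\ge5$, these gaps form a connected graph on the classes. Hence the blocks are the connected components of the collected family. Two elements of a polygon block lie in the same class exactly when they lie in the same collected gaps.

Targets are found by solving linear systems. The plane of a polygon block is spanned by its singleton classes, and its intersection with $\operatorname{pos}C_j$ is the ray of $u_j$. We then check Definition 3 directly. For strong liftability we also check Theorem 13(c); the proof of that theorem shows that any block decomposition may be used. ∎
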